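# The amount of work in moving a sequence of points optimally onto a curve

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let a plane curve consist of $m$ line segments and circular arcs, and let $n$ points be moved onto it in their given order. Powell considered the moves whose lengths, sorted into decreasing order, are least lexicographically, and he observed that the work of his method varies between $n$ and $n^2$. We show that the work is governed by $\sigma$, the greatest number of separate visits of the curve to a half-plane. We give a deterministic algorithm that takes $O(\sigma N\log^6N)$ exact real operations, where $N=n+m$, which is nearly linear for all convex curves. For all data, it minimizes the longest move globally, and no set of points can be relocated so that the longest move in the set decreases. If the curve does not repeat an arc or a join, then the result is the unique lexicographic solution for almost all data. Under the strong exponential time hypothesis, the product $\sigma N$ cannot be improved by a power of $N$.

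## 1. Introduction

Two images of one object are often aligned by means of an outline that is visible in both. In the procedure of Powell (1996), the outline is sampled in one image, and is approximated by line segments and circular arcs in the other. Then each sample point needs a partner on the curve, and the partners must occur in the same order as the samples. Powell (1999) chooses them by solving a global optimization problem. His method usually takes time proportional to the number of points, but he also reports quadratic times for a curve as simple as a rounded hexagon. We ask how much work the problem really requires.

Let $\mathcal S=\{\underline s(t):0\le t\le T\}\subset\mathbb R^2$ be a continuous curve with $m$ pieces. Each piece is a line segment or a proper arc of a circle, with a one-to-one regular rational parameterization of degree at most two. Corners and self-intersections are allowed. The data are $\underline x_1,\ldots,\underline x_n\in\mathbb R^2$, and we write $f_i(t)=\|\underline x_i-\underline s(t)\|_2$ and $N=n+m$. A vector $\underline t\in\mathbb R^n$ is *feasible* if

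$$0\le t_1\le t_2\le\cdots\le t_n\le T. \tag{1.1}$$

A *lexicographic solution* is a feasible vector for which the distances $f_i(t_i)$, sorted into decreasing order, are least lexicographically. One exists by compactness.

We call a feasible vector $\underline t$ *tight* if every other feasible vector $\underline t'$ satisfies

$$\max_{i\in J}f_i(t_i')\ \ge\ \max_{i\in J}f_i(t_i),\qquad\text{where } J=\{i:t_i'\ne t_i\}. \tag{1.2}$$

Every lexicographic solution is tight, because common entries do not affect the comparison of two sorted lists. Every tight vector minimizes $\max_if_i(t_i)$ globally. Further, for any $\varepsilon>0$, a tight $\underline t$ is the only lexicographic solution of the problem in which $\varepsilon$ is added to $f_i(u)$ for all $u\ne t_i$. Powell uses a perturbation of this kind for degenerate cases.

Let $\sigma$ be the least integer such that $\{t:\underline s(t)\in H\}$ has at most $\sigma$ components for every closed half-plane $H$. The bound $\sigma\le m+1$ always holds. A convex curve has $\sigma\le2$, and a curve that joins $k$ convex curves has $\sigma\le2k$, however large $m$ may be. We say that $\mathcal S$ is *without repetition* if no two pieces have infinitely many common points, and if the $m+1$ ends of the pieces are distinct points of the plane, except that $\underline s(0)=\underline s(T)$ is allowed when the directions there agree.

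An *operation* is an exact arithmetic operation, a comparison, or the solution of a polynomial equation of bounded degree. Our results are as follows.

**Theorem 1** *For every curve of the given form and all data, a tight vector can be calculated deterministically in $O(\sigma N\log^6N)$ operations. If $\mathcal S$ is without repetition, then, for all data outside a set of measure zero in $\mathbb R^{2n}$, this vector is the unique lexicographic solution.*

**Theorem 2** *Let $0<\gamma\le1$ and $\eta>0$. If the strong exponential time hypothesis is true, then no algorithm finds a tight vector in time $O(n^{1+\gamma-\eta})$ for all polygonal curves with $m\le n^\gamma$, even when all coordinates are rational numbers of $O(\log n)$ bits. In particular, no algorithm finds a lexicographic solution in this time.*

For the curves of Theorem 2, the bound of Theorem 1 is $O(n^{1+\gamma}\log^6n)$, so the two exponents agree for every $\gamma$. The bound of Theorem 1 does not require the data to be near the curve, or to be arranged in any sensible order. Moreover, convexity of $\mathcal S$ does not remove local minima. If the data are near the centre of a regular polygon, then the functions $f_i$ have $nm$ local minima altogether, so the algorithm must avoid looking at nearly all of them.

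We know of no published subquadratic bound for the lexicographic problem, even on a convex polygon. When $\mathcal S$ is straight and contains the data, the problem is strict $L_\infty$ isotonic regression (Stout, 2012; Kyng, Rao and Sachdeva, 2015), whose loss functions are convex. The calculation of only the largest distance, for a discrete curve, is closely related to the Fréchet distance with one-sided shortcuts. For that problem Ben Avraham, Filtser, Kaplan, Katz and Sharir (2015) obtain the randomized bound $O(N^{6/5+\varepsilon})$, and Chan and Huang (2025) reduce the exponent to $8/7$. Condition (1.2) is analogous to the local correctness of Fréchet matchings, which Buchin, Buchin, Meulemans and Speckmann (2012) achieve in time $O(N^3\log N)$, or $O(N^2)$ in the discrete case. We borrow the word "tight" from Sheffield and Smart (2012).

We retain two ideas of Powell, namely his greedy lower bounds on the variables and the splitting of the problem at a variable whose value has become known. The quadratic cost arises because each splitting may remove only one variable, and yet be followed by a pass through all the others. Instead, we reduce the permitted distance continuously and represent the bounds implicitly, in the manner of a kinetic data structure (Basch, Guibas and Hershberger, 1999). The main new idea is a family of $O(\sigma n\log N)$ objects, called gates, at which the bounds become independent of the earlier variables. Between consecutive gates only $O(\log n)$ data points matter, and a gate that has been passed is never needed again.

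Section 2 proves the uniqueness assertion and introduces the gates. The algorithm is described in Section 3, and its operations are counted in Section 4. Section 5 presents the examples that prove Theorem 2.

## 2. Some properties of tight vectors and lower bounds

We call $u\in[0,T]$ *special* if it is an end of a piece, a stationary point of some $f_k$, or a solution of $f_k(u)=f_\ell(u)$ with $k\ne\ell$. The first lemma shows that ties between different special points of the curve are rare.

**Lemma 3** *For almost all data, if $u$ and $u'$ are special and $f_i(u)=f_j(u')$ for some $i$ and $j$, then $\underline s(u)=\underline s(u')$.*

**Proof** Call the line or circle that contains a piece a carrier. We discard the closed null set of data for which two data points coincide, or a data point lies on a carrier or at its centre, or the bisector of two data points is parallel or tangent to a carrier. Near any remaining data, every special point $\underline s(u)$ is given by one of finitely many analytic functions $\underline y$ of the data. Such a function is a constant, or the foot of a normal from some $\underline x_k$ to a carrier, or an intersection of a carrier with the bisector of some $\underline x_k$ and $\underline x_\ell$. The zeros of a nonzero analytic function form a null set. Therefore it is enough to prove that, if $F=\|\underline x_i-\underline y\|_2$ and $F'=\|\underline x_j-\underline y'\|_2$ agree on a ball, then $\underline y=\underline y'$ on an open part of that ball.

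We call $F$ exceptional if $\underline y$ is a foot from $\underline x_i$ itself. Let one data point $\underline x_\nu$ move alone. If $F$ depends on $\underline x_\nu$, then one of three cases occurs.

(a) The function $F$ is not exceptional, and either $\nu=i$ or $\underline x_\nu$ is one of the points that define the bisector. Then $\underline y$ and $F$ are unchanged when $\underline x_\nu$ moves on a circle with centre $\underline y$.

(b) The point $\underline y$ is a foot from $\underline x_\nu$, and $\nu\ne i$. Then $F$ is constant along straight lines.

(c) The function $F$ is exceptional and $\nu=i$. Then $F$ is constant along lines parallel to the carrier, or along circles concentric with it.

If $F$ is not exceptional, then it really depends on some $\underline x_\nu$ of case (a) that satisfies $\|\underline x_\nu-\underline y\|_2=F$. Indeed, we take $\nu=i$ if $\underline y$ is independent of $\underline x_i$. Otherwise $\underline y$ lies on a bisector with $i\in\{k,\ell\}$, and dilating $\underline x_k$ and $\underline x_\ell$ about $\underline y$ changes $F$, so $\nu=k$ or $\nu=\ell$ is suitable. Where the gradient with respect to $\underline x_\nu$ is nonzero, the level curve of $F'=F$ is an arc with centre $\underline y$. Case (a) for $F'$ gives $\underline y'=\underline y$, and case (b) is impossible. In case (c), $\underline y$ is the centre of a carrier, of radius $\rho$ say, and $F=|F\pm\rho|$. This makes $F$ constant, which is a contradiction.

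By symmetry, we may now assume that both functions are exceptional. Then they depend only on $\underline x_i$ and $\underline x_j$ respectively, so $i=j$, and $\underline y=\underline x_i-F\nabla F=\underline y'$. □

**Lemma 4** *If $\mathcal S$ is without repetition, then there is only one tight vector for almost all data.*

**Proof** We use data that are allowed by the proof of Lemma 3. Every component $u$ of a tight vector is special. Otherwise the largest distance among the points placed at $u$ is attained by only one of them and has a nonzero derivative, so a small common shift of these points contradicts (1.2).

The curve has finitely many multiple points. For almost all data, none of them is the foot of a normal from a data point, or is equidistant from two data points. Hence, by Lemma 3, if $u<u'$ are special and $f_i(u)=f_j(u')$, then

$$\mathcal S\text{ is closed},\qquad u=0,\qquad u'=T\qquad\text{and}\qquad i=j. \tag{2.1}$$

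Suppose that $\underline t$ and $\underline t'$ are tight and that $J=\{i:t_i'>t_i\}$ is not empty. Their componentwise maximum and minimum are feasible. Comparing $\underline t$ with the maximum, and $\underline t'$ with the minimum, we find that $\max_Jf_i(t_i)$ and $\max_Jf_i(t_i')$ have the same value, $h$ say. Pick $p\in J$ with $f_p(t_p)=h$, and replace $t_i$ by $t_i'$ for those $i\in J$ that satisfy $i\ge p$. The result is feasible, so tightness provides $j\in J$ with $j\ge p$ and $f_j(t_j')=h$. Since $t_j'>t_p$, statement (2.1) shows that $\mathcal S$ is closed, $t_p=0$ and $t_p'=T$.

In this case $p$ is the only index that has distance $h$ in either vector, and the derivatives of $f_p$ at $0$ and $T$ are nonzero and have the same sign. If they are positive, we take the componentwise maximum, and we change $T$ to $T-\varepsilon$ wherever it occurs among the first $p$ components. For small $\varepsilon>0$, this feasible vector differs from $\underline t$ exactly on $J$, and all its distances there are less than $h$, which contradicts (1.2). If the derivatives are negative, we take the componentwise minimum and change $0$ to $\varepsilon$ in the components $i\ge p$, which contradicts the tightness of $\underline t'$. □

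Lemma 4 gives the second assertion of Theorem 1. From now on the data are arbitrary. Until Section 4, the $f_i$ may even be any nonnegative continuous functions on $[0,T]$ for which the number $K$ below is finite.

We treat ties by reducing the permitted distance for one index at a time. A *level* is a pair $\lambda=(h,q)$ with $h\ge0$ and $q\in\{1,\ldots,n+1\}$, and pairs are ordered lexicographically. A number $u\in[0,T]$ is *admissible* for $i$ at this level if $(f_i(u),i)<\lambda$. Thus $f_i(u)\le h$ is required for $i<q$, and $f_i(u)<h$ is required for $i\ge q$.

Strict inequalities call for strict lower bounds. A *cut* is one of the sets $[u,\infty)$, $(u,\infty)$ and $\emptyset$, which we write as $u$, $u^+$ and $\infty$. Cuts are ordered by reverse inclusion, so a real number $v$ satisfies $v\ge c$ exactly when it belongs to the cut $c$. At a given level we define the cut

$$\phi_i(c)=\{v:\ c\le u\le v\text{ for some }u\text{ that is admissible for }i\}. \tag{2.2}$$

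We call its evaluation a *search*. Clearly $\phi_i(c)\ge c$, and $\phi_i(c)$ does not decrease if $c$ is increased or the level is lowered. Further, every admissible $u\ge c$ satisfies $u\ge\phi_i(c)$, which gives the implication

$$c\le c'\le\phi_i(c)\quad\Longrightarrow\quad\phi_i(c')=\phi_i(c). \tag{2.3}$$

During the calculation some indices are *fixed*, which means that $t_i$ has its final value, and the others are *free*. We regard $t_0=0$ and $t_{n+1}=T$ as fixed. Powell's lower bounds take the form

$$\alpha_i=t_i\quad(i\text{ fixed}),\qquad\alpha_i=\phi_i(\alpha_{i-1})\quad(i\text{ free}). \tag{2.4}$$

Let $a$ be the last fixed index before the free index $i$. By induction, $v\ge\alpha_i$ holds if and only if there are admissible numbers $u_{a+1},\ldots,u_i$ with $t_a\le u_{a+1}\le\cdots\le u_i\le v$. A level is *attainable* if the free variables can be given admissible values that satisfy (1.1). Equivalently, $\alpha_{b-1}\le t_b$ holds for every fixed $b\ge1$.

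**Lemma 5** *Let $(h,p+1)$ be attainable and let $(h,p)$ be unattainable. Then $p$ is free, and the bound $\alpha_p$ at $(h,p+1)$ is a real number with $f_p(\alpha_p)=h$. Fixing $t_p=\alpha_p$ and passing to the level $(h,p)$ preserves all the bounds (2.4) and attainability. If all the variables are fixed in this way, then the final vector is tight.*

**Proof** The two levels differ only for the index $p$, so $p$ is free. At $(h,p+1)$ the admissible sets of the indices $i\le p$ are closed, so $\alpha_p$ is an admissible real number. If $f_p(\alpha_p)<h$, then the bounds would be the same at both levels, which is impossible. The next assertion follows from (2.4) and $\alpha_{p-1}\le\alpha_p$. It shows that the pairs $(f_p(t_p),p)$ decrease strictly as the variables are fixed.

Let $\underline t'\ne\underline t$ be feasible, and let $p$ be the member of the set $J$ of (1.2) that was fixed first. Then $h=f_p(t_p)$ is the right hand side of (1.2). The vector $\underline t'$ respects all the variables that were fixed before $p$, and its other components outside $J$ are admissible at $(h,p)$. If (1.2) failed, then its components in $J$ would be admissible too. Thus $(h,p)$ would have been attainable before $p$ was fixed, which is a contradiction. □

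We have to locate these levels without calculating all the bounds. Therefore we halve $\{1,\ldots,n\}$ recursively into sets of consecutive indices, called *blocks*, which form a binary tree of height $\lceil\log_2n\rceil$. The *leader* of a block $B$ at $u$ is the index $i\in B$ that maximizes $(f_i(u),i)$. If $u$ is admissible for the leader, then it is admissible for all of $B$. A *cell* of $B$ is a maximal subinterval of $[0,T]$ on which the leader is constant. We write it as $[l,r)$, where $l$ and $r$ are cuts, the last cell having $r=T^+$. Let $K\ge n$ be the total number of cells of all the blocks.

If all the indices of $B=\{a+1,\ldots,b\}$ are free, then we say that $B$ is free, and we call $\alpha_a$ its *entry* and $\alpha_b$ its *exit*. The block is *simple* if $l\le\alpha_a\le\alpha_b<r$ holds for one of its cells. The next lemma shows that one search tests this property.

**Lemma 6** *The exit of a free block with entry $e$ is at least $\phi_i(e)$ for every index $i$ of the block. If $[l,r)$ is a cell with leader $d$, and if $l\le e$ and $\phi_d(e)<r$, then the exit and $\alpha_d$ are both equal to $\phi_d(e)$.*

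**Proof** The first assertion is $\alpha_b\ge\alpha_i=\phi_i(\alpha_{i-1})\ge\phi_i(e)$. For the second, take any real $v\ge\phi_d(e)$. There is a number $u$ with $e\le u\le v$ that is admissible for $d$. Because $\phi_d(e)<r$, we may decrease $u$ if necessary so that $u<r$ holds too. Then $u$ lies in the cell, and is admissible for the whole block. Hence $\alpha_b\le u\le v$, which proves $\alpha_b\le\phi_d(e)$. □

A *gate* consists of a block $B$, a cell $[l,r)$ of $B$, and a cut $c$ with $l<c<r$ that is the right end of a cell of the parent of $B$. There are at most $2K$ gates. The gate is *open* if $B$ is free and

$$l\ \le\ \text{entry of }B\ <\ c\ \le\ \text{exit of }B\ <\ r. \tag{2.5}$$

By Lemma 6 and (2.3), the exit of an open gate with leader $d$ is $\alpha_d=\phi_d(c)$. Thus it can be calculated without reference to the earlier indices.

**Lemma 7** *Let $a+1,\ldots,b$ be free, and let $\alpha_a$ be known. Then $O(\log n)$ searches achieve one of the following outcomes.*

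(i) *They partition $\{a+1,\ldots,b\}$ into $O(\log n)$ simple blocks and provide $\alpha_b$.*

(ii) *They find an open gate within this range, and partition the indices of the range that precede the gate into $O(\log n)$ simple blocks.*

(iii) *They show that $\alpha_b=\infty$.*

**Proof** We may assume that $\alpha_a$ is finite. The range is a disjoint union of $O(\log n)$ blocks. We test them from left to right by Lemma 6, each simple block providing the next entry. If all are simple, then (i) occurs. Otherwise let $B$ be the first one that is not. If $B$ has one index, then its only cell is $[0,T^+)$, so its exit is $\infty$. If $B$ has two children, then we test them in order, and we replace $B$ by the first child that is not simple.

This descent passes at most one simple block at each depth. Unless (iii) occurs, it reaches a block $B$ that is not simple although both its children are. Let $c$ be the right end of the cell of $B$ that contains its entry. The exit of $B$ is at least $c$, so one child has entry less than $c$ and exit at least $c$. That child is simple, so it provides an open gate. □

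We call the procedure of Lemma 7 an *advance*.

## 3. The algorithm in detail

A *run* is a maximal set of consecutive free indices. The algorithm keeps a list of gates whose blocks are disjoint. Each run is divided immediately before each listed gate, and the nonempty parts are called *legs*. Thus every leg begins with a gate, except perhaps the first leg of a run.

For each leg we record a partition into blocks $B_1,\ldots,B_k$, where $k=O(\log n)$, and a cell $[l_j,r_j)$ of each $B_j$, whose leader is $d_j$. If the leg begins with a gate, then $B_1$ and its cell are those of the gate. The list is *valid* at a level if the level is attainable, all the listed gates are open, and the entry and exit of every recorded block lie in its recorded cell.

Each leg has two more cuts, $y_0$ and $w$. We let $y_0$ be the cut $c$ of its gate, or the preceding fixed value $t_a$ if it has no gate. We let $w$ be the cut $c$ of the next gate in the run, or $t_b^+$ if the leg is followed by the fixed index $b$. The leg *holds* at a level if

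$$y_j=\phi_{d_j}(y_{j-1})<r_j,\quad j=1,\ldots,k,\qquad\text{and}\qquad y_k<w, \tag{3.1}$$

where the equations define $y_1,\ldots,y_k$. Otherwise it *fails*. These conditions involve only $O(\log n)$ of the functions $f_i$.

**Lemma 8** *Let the list be valid at $\lambda$, and consider a leg at a level $\lambda'\le\lambda$. The exit of each $B_j$ is at least $y_j$. If the leg holds, and if its gate, when it has one, has entry less than $c$, then these exits equal $y_j$, the blocks are simple with their recorded cells, and the gate is open. Hence the list is valid at $\lambda'$ if and only if all the legs hold at $\lambda'$.*

**Proof** Let $e$ be the entry of $B_1$ at $\lambda'$. If there is no gate, then $e=y_0$. Otherwise $\phi_{d_1}(e)\ge c$ holds, because the corresponding inequality was true at $\lambda$. Then (2.3) gives $\phi_{d_1}(e)=\phi_{d_1}(c)=y_1$ if $e<c$, while $\phi_{d_1}(e)\ge y_1$ is clear if $e\ge c$. The first assertion now follows by induction from the first part of Lemma 6. Lowering the level does not decrease the entries, so the entry of $B_j$ is still at least $l_j$. Therefore the second assertion follows by induction from the second part of Lemma 6.

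If all the legs hold, then we apply the second assertion from left to right. The inequality $y_k<w$ supplies its hypothesis for the next leg, and supplies attainability at the end of a run. Conversely, validity and the first assertion imply (3.1). □

A leg that holds at one level holds at all higher levels. We claim that there is a greatest level at which it fails, and we call this its *failure level*. Let

$$h^*=\inf\{h:\text{ the leg holds at }(h,n+1)\}. \tag{3.2}$$

The leg holds at $(h,q)$ whenever $h>h^*$. If it held at $(h^*,1)$, then the inequalities (3.1) would be witnessed by finitely many numbers whose distances are strictly less than $h^*$, contrary to (3.2). Thus the failure level exists and has the form $(h^*,q)$. Since $(h^*,q)$ and $(h^*,q+1)$ differ only for the index $q$, either $q=n+1$ or $q$ is one of the leaders $d_j$. The legs are kept in a priority queue according to their failure levels, ties being resolved in favour of the leftmost leg.

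The calculation starts at the level $(\max_if_i(0),n+1)$. There every $\alpha_i$ is zero, so we have a valid list with no gates and one leg, whose only block is $\{1,\ldots,n\}$.

Each iteration begins with a list that is valid at a level $\lambda$. Let $\lambda'=(h,p)<\lambda$ be the greatest failure level. By Lemma 8, the list is valid at all levels in $(\lambda',\lambda]$. If $p=n+1$, then $\lambda'$ is attainable by compactness. If $p\le n$, then $(h,p+1)$ is attainable, and only the leg that contains $p$ fails at $\lambda'$. The iteration uses two procedures, called the repair and the trial, both of which work at the level $\lambda'$.

The *repair* treats the failing legs from left to right. Consider the first one. The listed gates that precede it in its run are open, by Lemma 8 or by the earlier work of the repair. We start just after the last of these gates, or at the beginning of the run if there is none, and we advance through the indices up to the next listed gate or the end of the run.

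If an advance finds a gate, then this gate is inserted into the list and we continue from its exit. If an advance arrives at a listed gate, then the entry of that gate is known, and we test whether it is open. If it is not open, it is deleted, and the last advance is repeated with its range extended to the following listed gate or the end of the run. If it is open and is the gate of the failing leg, we continue from its exit. If it is open and lies beyond the failing leg, the treatment of this leg is complete. The treatment is also complete at the end of the run, where we test $\alpha_{b-1}\le t_b$.

The simple blocks that are supplied by the advances form the new legs. They hold at $\lambda'$, and they replace the old legs in the queue. The repair stops if it finds an infinite bound, or if the test at the end of a run fails, and then $\lambda'$ is unattainable. Otherwise it continues until no leg fails. The new legs are correct by construction, and Lemma 8 applies to the surviving old ones, so the list is then valid at $\lambda'$.

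An unsuccessful repair has to be undone, and many such repairs might cover the same ground. The purpose of the *trial* is to limit this waste. It is used only when $p\le n$. Let $\tau$ be the bound $\alpha_p$ at $(h,p+1)$. Since $p$ is a recorded leader, Lemmas 6 and 8 show that $\tau$ can be obtained from (3.1). The bound $\alpha_{p-1}$ is the same at both levels, so (2.3) gives $\alpha_p=\phi_p(\tau)$ at $\lambda'$.

Starting from this value and ignoring the list, the trial advances repeatedly towards the end of the run, continuing after each gate that it finds. It declares $\lambda'$ unattainable if it finds an infinite bound, or $\alpha_{b-1}>t_b$ at the end of the run, or a *marked* gate. In these cases it marks all the gates that it has found. Otherwise it declares $\lambda'$ attainable. No gates are marked initially, and marks are permanent.

The iteration is as follows. If $p=n+1$, we make the repair. If $p\le n$, the repair and the trial make advances alternately, until one of them decides whether $\lambda'$ is attainable. This device of racing two procedures, one of which may be undone, is used by Even and Shiloach (1981). If $\lambda'$ is attainable, then the trial is abandoned and the repair is completed.

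If $\lambda'$ is unattainable, then the repair is undone, the trial is completed, and we fix $t_p=\tau$. By Lemma 5, the bounds at $\lambda'$ are now the old bounds at $(h,p+1)$. We delete the listed gate that contains $p$, if there is one, and the other listed gates remain open. On each side of $p$, we cover the indices between $p$ and the nearest listed gate or end of the run by advances from left to right, inserting the gates that are found and forming the new legs. Thus in every case the iteration ends with a list that is valid at $\lambda'$. The algorithm finishes when no index is free.

**Lemma 9** *The declarations of the trials are correct.*

**Proof** The runs that do not contain $p$ are unaffected by the change from $(h,p+1)$ to $(h,p)$. Therefore only a declaration that is caused by a marked gate needs justification, and we may assume that all earlier declarations were correct.

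Let the gate have cut $c$ and leader $d$. Let it have been marked at the level $\lambda_1=(h_1,p_1)$, in a run that was followed by the fixed index $b$. Then $p_1<d<b$, and at that time we had $\alpha_d=\phi_d(c)$ and $\alpha_{b-1}>t_b$. Hence there are no numbers that are admissible at $\lambda_1$ and satisfy

$$c\le u_d\le u_{d+1}\le\cdots\le u_{b-1}\le t_b. \tag{3.3}$$

Suppose that the present level $\lambda'<\lambda_1$ is attained by the vector $\underline u$. The gate is open at $\lambda'$, so $u_d\ge\alpha_d\ge c$. The components $u_d,\ldots,u_{b-1}$ that are still free are admissible at $\lambda_1$. The others were fixed after $p_1$, so they are admissible at $\lambda_1$ too, by the proof of Lemma 5. Thus we have numbers of the form (3.3), which is a contradiction. □

Let a *step* be one advance together with the attendant work. This work comprises $O(\log n)$ searches and locations of cuts among cells, the calculation of $O(1)$ failure levels, and $O(1)$ changes to the list, the queue and the marks.

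**Lemma 10** *The algorithm finds a tight vector in $O(K)$ steps.*

**Proof** The bounds $\alpha_i$ never decrease from one iteration to the next. Hence, once a gate has been open at the end of an iteration, the first and third inequalities of (2.5) remain true. It can cease to be open only because its entry reaches $c$, or its exit reaches $r$, or one of its indices is fixed, and each of these events is permanent. Therefore, apart from work that is undone, each gate is inserted at most once and deleted at most once.

Consider a leg that fails in a successful repair. By the first assertion of Lemma 8, either the exit of one of its blocks has reached the right end of the recorded cell, or the entry of the next gate has reached its cut. The remaining possibility $y_k\ge t_b^+$ is excluded by attainability. Neither event had occurred when the iteration began, and each can occur only once for a given cell or gate. Thus the successful repairs treat at most $3K$ failing legs altogether, and each of them treats at least one.

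With at most two exceptions for each failing leg, every advance of a successful repair is followed by an insertion or a deletion. Similarly, after a variable is fixed, all but two advances make insertions. These parts of the algorithm therefore take $O(K+n)$ steps.

At most $n$ trials declare a level unattainable. Every advance of such a trial, except the last, finds an unmarked gate, which is then marked. These trials take $O(K+n)$ steps too. Because of the alternation, the abandoned or undone work of an iteration exceeds its other work by at most one step, and undoing a step costs no more than making it.

Hence there are $O(K)$ steps in all. An iteration can be made whenever an index is free, so every variable is eventually fixed, and Lemma 5 shows that the result is tight. □

## 4. The work in two dimensions

We return to the distance functions $f_i(t)=\|\underline x_i-\underline s(t)\|_2$. Two of them are equal only where $\mathcal S$ meets a straight line, unless their data points coincide. Therefore the number of cells depends on $\sigma$ instead of on the number of local minima.

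**Lemma 11** *The number of cells is $K=O(\sigma n\log N)$.*

**Proof** The farthest point Voronoi diagram of the data points of a block of size $k$ has $O(k)$ edges. Consider the lines that contain these edges. On each face, of any dimension, of the arrangement of these lines, the set of farthest data points is constant, and so is the leader. A line is the intersection of two closed half-planes, so the set of parameters at which $\mathcal S$ lies on it has at most $2\sigma$ components. The ends of all these components number $O(\sigma k)$, and between consecutive ends the curve stays in one face. Thus the block has $O(\sigma k)$ cells. The sizes of the blocks at each depth sum to at most $n$. □

We require three standard results. Firstly, the Voronoi diagram of $k$ line segments and circular arcs that meet only at their ends has size $O(k)$, and can be constructed in $O(k\log k)$ operations (Yap, 1987). Secondly, after preprocessing of the same magnitude, a point can be located in this diagram in $O(\log k)$ operations (Edelsbrunner, Guibas and Stolfi, 1986). Thirdly, if $k$ algebraic functions of bounded degree are defined on intervals, and any two of them cross at most twice, then their upper envelope has $O(k\log k)$ parts, and can be constructed in $O(k\log^2k)$ operations (Sharir and Agarwal, 1995).

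**Lemma 12** *After $O(\sigma N\log^3N)$ preliminary operations, all the cells are known, and each search takes $O(\log^2N)$ operations.*

**Proof** We form a balanced binary tree on the pieces of $\mathcal S$. Consider the subcurve of a node that has $k$ pieces. We choose axes so that no segment is vertical, and we divide the arcs where their tangents are vertical, which gives at most $3k$ parts. A vertical line meets at most $4\sigma$ parts. If the horizontal projections of two parts intersect, then the vertical line through the left end of one of them meets the other. Hence there are $O(\sigma k)$ such pairs, and they can be listed by sorting. We divide the parts at their intersections and at the ends of any overlaps, and we remove duplicates. The Voronoi diagram of the resulting $O(\sigma k)$ parts provides the distance from any point to the subcurve in $O(\log N)$ operations.

To evaluate $\phi_i(c)$, we first examine the piece on which $c$ lies, which takes $O(1)$ operations. If it has no admissible $u\ge c$, then $O(\log N)$ distance calculations in the tree identify the first later piece that has an admissible point, or show that there is none. That piece is examined directly. Thus a search has the stated cost.

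The support function of a piece in the direction $(\cos\psi,\sin\psi)$ has $O(1)$ parts of the form $a\cos\psi+b\sin\psi+\rho$. Two different expressions of this form agree for at most two angles. Therefore we can construct the support function of each subcurve as an upper envelope. It tells us in $O(\log N)$ operations whether the subcurve meets a given open or closed half-plane. As before, the next entry of $\mathcal S$ into a half-plane can then be found in $O(\log^2N)$ operations.

Finally, the cells are calculated from the smallest blocks upwards. On an interval where the two children of a block have constant leaders, the choice between these leaders is determined by a half-plane, so we find the changes one at a time. This takes $O(K\log^2N)$ operations altogether, and Lemma 11 completes the proof. □

The failure levels are calculated by the parametric method of Megiddo (1979), which is inexpensive because the legs have so few blocks.

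**Lemma 13** *The failure level of a leg can be found in $O(\log^5N)$ operations.*

**Proof** A test of (3.1) at a given level takes $O(\log^3N)$ operations. It allows any number $v\ge0$ to be compared with the number (3.2), because $v>h^*$ is true if and only if the leg holds at $(v,1)$.

We perform the test at $(h,n+1)$, treating $h$ as an indeterminate. We maintain numbers $h^-\le h^*<h^+$, initially $0$ and $\infty$, such that the decisions made so far are the same for all $h\in(h^-,h^+)$. Every $y_j$ is either a known cut, or a specified root of one equation $f_d(u)=h$ on one known piece. Indeed, a search returns its argument, or the start of a piece, or a new root of this kind, or $\infty$. Hence the outcome of each decision changes at only $O(1)$ values of $h$, which can be found in $O(1)$ operations. We compare these values with $h^*$, shorten $(h^-,h^+)$ so that it excludes them, and continue.

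The distances to the subcurves are independent of $h$, so only $O(\log^2N)$ decisions involve $h$, and the total cost is $O(\log^5N)$. At the end the test has the same result throughout $(h^-,h^+)$. This interval includes numbers greater than $h^*$, so the leg holds throughout it, which implies $h^*=h^-$. The second component of the failure level is found by trying $n+1$ and the leaders of the leg. □

**Proof of Theorem 1** By Lemmas 12 and 13, a step takes $O(\log^5N)$ operations. Lemmas 10 and 11 show that $O(\sigma n\log N)$ steps provide a tight vector. Adding the preliminary work gives the bound $O(\sigma N\log^6N)$. Lexicographic solutions exist and are tight, so the last assertion follows from Lemma 4. □

When $\mathcal S$ is polygonal, the ends of the cells are ends of pieces or isolated intersections with bisectors. Each fixed value is of one of these kinds or is the foot of a normal, by the shifting argument in Lemma 4. Hence the positions and distances of the calculation are algebraic functions of bounded degree of a bounded number of input coordinates. For the rational inputs of Theorem 2, exact arithmetic therefore costs only a further power of $\log N$, so the two theorems are comparable.

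## 5. Some difficult examples

The strong exponential time hypothesis (Impagliazzo and Paturi, 2001) states that there is no $\eta>0$ such that, for every $k$, the satisfiability of formulae with $v$ variables and clauses of length $k$ can be decided in time $O(2^{(1-\eta)v})$. By the reduction of Williams (2005), it has the following consequence. For no $\eta>0$ can one decide in time $O(\mu^{2-\eta})$ whether two sets of $\mu$ vectors in $\{0,1\}^D$, where $D=\lceil\log^2\mu\rceil$, contain a pair of orthogonal vectors, one from each set.

We encode this question in two words, using a construction of the kind that Bille, Gørtz, Mozes, Steiner and Weimann (2022) apply to episode matching. Then we arrange the distances so that tightness forces a long section of the first word to be matched to the second whenever this is possible.

Let the first set have $\mu$ vectors, and let $b_1,\ldots,b_\nu$, $\nu\le\mu$, be nonzero vectors from the second set. We add $\nu$ vectors of ones at each end of the first set, obtaining a sequence $a_1,\ldots,a_M$ with $M=\mu+2\nu$. No new orthogonal pairs are created. Using the four letters $0$, $1$, $*$ and $\#$, we define

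$$U(a)=\#\ a(1)*a(2)*\cdots a(D)*. \tag{5.1}$$

The word $V(b)$ consists of $\#$ followed, for $k=1,\ldots,D$, by $0\,*$ if $b(k)=1$ and by $0\,1\,*$ if $b(k)=0$. Both words have $D$ asterisks. Hence $U(a)$ is a subsequence of $V(b)$ if and only if $a$ and $b$ are orthogonal. Let

$$P=U(a_1)\cdots U(a_M)\,\#\qquad\text{and}\qquad Q=V(b_1)V(0)\,V(b_2)V(0)\cdots V(b_\nu)V(0)\,\#. \tag{5.2}$$

For $1\le k\le M-\nu$, let $P_k=U(a_k)\cdots U(a_{k+\nu})\,\#$. This is the section of $P$ from its $k$-th to its $(k+\nu+1)$-th letter $\#$.

**Lemma 14** *Some $P_k$ is a subsequence of $Q$ if and only if some $a_i$ is orthogonal to some $b_j$.*

**Proof** If $a_i$ is orthogonal to $b_j$, then we take $k=i-j+1$, which is in the required range because of the added vectors. We place $U(a_i)$ in $V(b_j)$, and the other $\nu$ words $U$ of $P_k$ in the $\nu$ copies of $V(0)$.

Conversely, let $P_k$ be a subsequence of $Q$, and let its $j$-th letter $\#$ be matched to the $e_j$-th letter $\#$ of $Q$. Then $1\le e_1<\cdots<e_{\nu+2}\le2\nu+1$. If there is no orthogonal pair, then $e_j=2j-1$ and $e_{j+1}=2j$ cannot both hold. Induction gives $e_j\ge2j-1$ for $j\le\nu+1$, which leaves no value for $e_{\nu+2}$. □

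The data have one point for each letter of $P$. The letters $0$, $1$ and $*$ give the points $(0,3)$, $(0,-3)$ and $(-3,0)$. The $k$-th letter $\#$ gives the point $(h_k,0)$, which we call the $k$-th *marker*, where

$$h_k=4+(M+1-k)\varepsilon,\qquad k=1,\ldots,M+1,\qquad\varepsilon=1/(20M). \tag{5.3}$$

The first segment of $\mathcal S$ goes from $(0,0)$ to $(-10,0)$. The middle part of $\mathcal S$ travels on the boundary of the square $[-10,10]^2$, and makes one excursion for each letter of $Q$ in turn. The excursion follows the half-axis that contains the data points of that letter, going inwards to a tip at distance $6$ from the origin and then returning to the square. The middle part ends at $(-10,0)$, and the last segment goes from there to $(-\delta,0)$, where $\delta=(\nu+\frac32)\varepsilon$. Thus $n=O(\mu D)$ and $m=O(\nu D)$.

Within the middle part, a data point is at distance at most $3$ from the tips of its own letter, and at distance more than $5$ from everything except the excursions of that letter. The unique closest points of the first and last segments to the $k$-th marker are $\underline s(0)$ and $\underline s(T)$. The distances to them are $h_k$ and $g_k=h_k+\delta$, which decrease as $k$ increases, and which satisfy

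$$g_{k+\nu+2}<h_k<g_{k+\nu+1} \tag{5.4}$$

whenever the indices are in range. The other data points are at distance less than $4$ from both ends of $\mathcal S$.

**Lemma 15** *A tight vector places at least $\nu+2$ markers on the middle part of $\mathcal S$ if and only if some $a_i$ is orthogonal to some $b_j$.*

**Proof** Let $\underline t$ be tight. All its distances are less than $5$, because this is achieved by placing every point at $\underline s(0)$. Let the markers $k<\rho$ be on the first segment, the markers $k>\rho'$ be on the last segment, and the others be on the middle part. If $\rho'-\rho\ge\nu+1$, then all the points of $P_\rho$ are on excursions of their own letters. Adjacent letters of $P$ are different, so $P_\rho$ is a subsequence of $Q$, and Lemma 14 provides an orthogonal pair.

Conversely, suppose that $P_k$ is a subsequence of $Q$, but that $\rho'-\rho\le\nu$. Let $\underline t'$ place the points of $P_k$ at the appropriate tips, the earlier points at $\underline s(0)$, and the later points at $\underline s(T)$. Let $H$ be the right hand side of (1.2).

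If $k<\rho$, then marker $k$ leaves the first segment, so $H\ge h_k$. Every marker that $\underline t'$ places at $\underline s(T)$ has distance at most $g_{k+\nu+2}<H$. Every marker that it places at $\underline s(0)$ was already on the first segment, so its distance decreases strictly if its parameter changes.

If $k\ge\rho$, then $\rho'+1\le\rho+\nu+1\le k+\nu+1$. Thus marker $\rho'+1$ exists and leaves the last segment, which gives $H\ge g_{\rho+\nu+1}>h_\rho$. A marker that $\underline t'$ places at $\underline s(0)$ either has distance at most $h_\rho$, or was already on the first segment. A marker that it places at $\underline s(T)$ was already on the last segment. Again the markers that stay on their segments become strictly closer if they move.

In both cases $H\ge4$, and all the remaining points have new distances less than $4$. Hence every changed point has a new distance less than $H$, which contradicts (1.2). □

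**Proof of Theorem 2** Suppose that such an algorithm exists, where we may assume $\eta\le\gamma$. Take two sets of $\mu$ vectors, with $\mu$ large. If the second set contains zero, then the answer is immediate. Otherwise we divide it into groups of at most $\lfloor\kappa\mu^\gamma/D\rfloor$ vectors, where the constant $\kappa>0$ is small enough to give $m\le\mu^\gamma\le n^\gamma$ in the construction. There are $O(\mu^{1-\gamma}D)$ groups. By Lemma 15, one tight vector for each group decides whether there is an orthogonal pair. The total time is

$$O\big(\mu^{1-\gamma}D\,(\mu D)^{1+\gamma-\eta}\big)=O\big(\mu^{2-\eta/2}\big), \tag{5.5}$$

which contradicts the hypothesis. □

The difficulty of these examples does not come from ties, or from the fact that $\mathcal S$ retraces itself. The inequalities between distances that are used in Lemma 15 have margins of at least $\varepsilon/2$, and the closest point properties are stable. Therefore the lemma remains true if all the data points and all the vertices of $\mathcal S$ are moved arbitrarily by less than $\varepsilon/10$.

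Two matters are left open. When there are several tight vectors, the algorithm returns one of them, and we do not know whether the lexicographically best one can always be found within the bound of Theorem 1. Moreover, the algorithm has not been programmed, and the power of the logarithm would probably have to be reduced before it could compete with Powell's method on easy data.
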